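# Hybrid steepest descent at the threshold of strong positivity: an exact convergence criterion and a lower bound for oracle methods

Claude

*Autonomous unpublished manuscript*

## Abstract

The hybrid steepest-descent schemes of Kong, Ceng, Liou and Wen solve a variational inequality for $A-I$ over a common solution set $\Omega$, where $A$ is a bounded linear operator with strong positivity constant $\bar\gamma\in(1,2)$. We determine what remains true under the weaker assumption $\bar\gamma\ge1$. For self-adjoint $A$ and bounded $\Omega$, we characterize the pairs $(A,\Omega)$ for which the implicit scheme always converges strongly, and we identify its limit. We then let $\Omega$ be the bounded set of minimizers of a smooth convex function given by an oracle. A deterministic or randomized method that converges strongly to a solution on every instance exists if and only if the best constant $\bar\gamma$ exceeds $1$, or $A=I$, or the dimension is at most two. In particular, no such method always converges to a minimizer of $\xi_1^2$ over the minimizers of a smooth convex function on $\mathbb R^3$. For this problem, every randomized method has instances on which its probability of success is arbitrarily small.

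## 1. Introduction

Throughout, $H\neq\{0\}$ is a real Hilbert space, $C\subset H$ is nonempty, closed and convex, and $P_C$ is the nearest point mapping onto $C$. For a mapping $M$ and a closed convex set $K$, we write $\mathrm{VI}(K,M)$ for the set of $x\in K$ such that $\langle Mx,y-x\rangle\ge0$ for all $y\in K$. The best strong positivity constant of a bounded linear operator $A$ is
$$\bar\gamma(A)=\inf\{\langle Ax,x\rangle:\|x\|=1\}.$$

Yamada [16] showed in 2001 that the hybrid steepest-descent iteration finds the point of $\mathrm{VI}(\operatorname{Fix}T,F)$ when $T$ is nonexpansive and $F$ is Lipschitz and strongly monotone. Composite versions, which also involve a strongly positive operator $A$, were studied by Ceng, Guu and Yao [6] and by Jung [8].

Kong, Ceng, Liou and Wen [9] applied this construction to the common solution set $\Omega$ of a system of variational inequalities, finitely many variational inclusions and a convex minimization problem. Their implicit scheme is
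$$x_t=P_C\big[(I-s_tA)W_tx_t+s_t\big(t\gamma Vx_t+(I-t\mu F)W_tx_t\big)\big],\tag{1.1}$$
where $W_t$ is a nonexpansive mapping built from the constraints and $s_t\to0$. For $\bar\gamma\in(1,2)$, they proved that $x_t$ converges strongly, as $t\to0$, to the solution of the problem
$$\text{find }x\in\Omega\text{ such that }\langle(A-I)x,y-x\rangle\ge0,\quad\forall y\in\Omega.\tag{1.2}$$
They obtained the same limit for an explicit scheme, assuming weak asymptotic regularity.

The natural boundary of these results is $\bar\gamma(A)=1$. There $A-I$ is still monotone, and (1.2) is solvable whenever $\Omega$ is bounded. One might expect the term $\mu F-\gamma V$, which does not affect the limit when $\bar\gamma>1$, to select one of the solutions.

For self-adjoint $A$, this boundary case is a convex bilevel problem without strong convexity. For such problems in finite dimension, Ogura and Yamada [12] and Solodov [14] proved, under boundedness assumptions, that the distance from the iterates to the solution set tends to zero. Convergence to a single solution is known under additional conditions that tie the parameters to the geometry of the lower-level problem; see [1, 5, 10, 15].

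On the negative side, Bolte and Pauwels [4] constructed smooth convex counterexamples to the convergence of several particular methods. Zhang, Chen, Xu and Zhang [17] showed that zero-respecting first-order methods cannot guarantee an approximation of the bilevel optimal value within a prescribed number of steps. Neither result excludes a method that converges, however slowly, on every instance.

In this paper we first give a necessary and sufficient condition for (1.1) to converge for all constraints with a given bounded solution set, when $A$ is self-adjoint and $\bar\gamma(A)\ge1$ (Theorem 3.3). We then show that no change of algorithm removes the obstruction. If $\bar\gamma(A)=1$, $A\ne I$ and $\dim H\ge3$, then no oracle method converges strongly to a solution of (1.2) on all instances (Theorem 3.7). If in addition $1$ is an eigenvalue of $A$, the probability of success can be made arbitrarily small (Theorem 3.8). The restrictions in Theorem 3.7 are exact: in particular, a convergent method does exist in the plane (Theorem 3.9).

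The diagonal argument behind the lower bounds is of the kind used by Gold [7] and in the theory of the solvability complexity index [3]. Hiding a minimizer from an oracle goes back to Nemirovsky and Yudin [11], and the induction on the success probability was suggested by probabilistic inductive inference [13]. To our knowledge, the results themselves are new.

## 2. Preliminaries

We write $\rightharpoonup$ for weak convergence, $d(x,K)$ for the distance from $x$ to $K$, $N_C$ for the normal cone operator, and $J_{R,\lambda}=(I+\lambda R)^{-1}$.

**Lemma 2.1** ([2, 9]).

(i) *Let $M:H\to H$ be monotone and Lipschitz, and let $K$ be nonempty, closed and convex. Then $\mathrm{VI}(K,M)$ is closed and convex. It is nonempty if $K$ is bounded, and a singleton if $M$ is strongly monotone.*

(ii) *If $R$ is maximal monotone with domain $C$ and $B:C\to H$ is monotone and Lipschitz, then $R+B$ is maximal monotone.*

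(iii) *Resolvents and projections satisfy*
$$\|Ux-Uy\|^2\le\|x-y\|^2-c\|(I-U)x-(I-U)y\|^2\tag{2.1}$$
*with $c=1$. If $B$ is $\eta$-inverse-strongly monotone and $0<\lambda<2\eta$, then $I-\lambda B$ satisfies (2.1) with $c=2\eta/\lambda-1$. A composition of $k$ mappings satisfying (2.1) with constant $c$ satisfies it with constant $c/k$.*

(iv) *Let $f:H\to\mathbb R$ be convex with $L$-Lipschitz gradient, $s\in(0,\frac12)$ and $\lambda=(2-4s)/L$. Then $P_C(I-\lambda\nabla f)=sI+(1-s)T$ with $T$ nonexpansive.*

**Lemma 2.2** ([16]). *Let $F:H\to H$ be $\kappa$-Lipschitz and $\eta$-strongly monotone, let $0<\mu<2\eta/\kappa^2$, and put $\tau=1-\sqrt{1-\mu(2\eta-\mu\kappa^2)}$. Then $I-t\mu F$ is $(1-t\tau)$-Lipschitz for $t\in(0,1]$. If $T:H\to H$ is nonexpansive and has a fixed point, the iteration $x_n=(I-n^{-1/2}\mu F)Tx_{n-1}$ converges strongly to the point of $\mathrm{VI}(\operatorname{Fix}T,F)$.*

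The next two lemmas allow us to shrink the set of minimizers of a smooth convex function without changing the function above a small level.

**Definition 2.3.** Let $\mathcal F$ be the class of convex functions $f:H\to\mathbb R$ with $1$-Lipschitz gradient, minimum value $0$, and a nonempty bounded set of minimizers $\Gamma(f)$. Let $\mathcal L$ be the class of nonnegative convex $1$-Lipschitz functions on $H$. For $\varphi\in\mathcal L$, put
$$E\varphi(x)=\min_{y\in H}\tfrac12\big(\varphi(y)^2+\|x-y\|^2\big).$$
For two functions and $\delta>0$, write $\varphi\sim_\delta\psi$ if $\max\{\varphi,\delta\}=\max\{\psi,\delta\}$.

The relation $\sim_\delta$ is an equivalence relation. It persists when $\delta$ is increased, and when both sides are replaced by their maximum with a third function. If $f\sim_\delta g$, $f$ is continuous and $f(x)>\delta$, then $f=g$ near $x$.

**Lemma 2.4.** *Let $\varphi,\psi\in\mathcal L$.*

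(i) *$E\varphi$ is convex with $1$-Lipschitz gradient, and $\varphi^2/4\le E\varphi\le\varphi^2/2$.*

(ii) *If $\varphi\sim_\delta\psi$, then $E\varphi\sim_{\delta^2}E\psi$.*

*Proof.* (i) The function $E\varphi$ is the Moreau envelope of $\varphi^2/2$, so it is convex with $1$-Lipschitz gradient [2]. The choice $y=x$ gives the upper bound, and $\varphi(x)\le\varphi(y)+\|x-y\|$ gives the lower bound.

(ii) Let $y$ attain the minimum defining $E\varphi(x)$. Then $x-y\in\varphi(y)\partial\varphi(y)$, so $\|x-y\|\le\varphi(y)$. If $\varphi(y)>\delta$, then $\psi(y)=\varphi(y)$ and $E\psi(x)\le E\varphi(x)$. Otherwise $\psi(y)\le\delta$ and $E\psi(x)\le\delta^2$. Thus $E\psi\le\max\{E\varphi,\delta^2\}$, and the assertion follows by symmetry. ∎

**Lemma 2.5.** *Let $K_1\supset K_2\supset\cdots$ be nonempty closed convex sets of diameter at most $R$, where $0<R<\infty$. Let $c_1\le1$ and $0<c_{k+1}\le c_k/2$. Put*
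$$\varphi_k=\max_{j\le k}c_jd(\cdot,K_j),\qquad\varphi_\infty=\sup_k\varphi_k.$$
*These functions belong to $\mathcal L$, their zero sets are $K_k$ and $\bigcap_kK_k\neq\emptyset$ respectively, and $\varphi_k\sim_{2Rc_{k+1}}\varphi_\infty$.*

*Proof.* The intersection is nonempty by weak compactness. For $j>k$,
$$c_jd(x,K_j)\le c_{k+1}\big(d(x,K_k)+R\big)\le\max\{c_kd(x,K_k),\,2Rc_{k+1}\}.$$
Hence $\varphi_k\le\varphi_\infty\le\max\{\varphi_k,2Rc_{k+1}\}$. The other assertions are immediate. ∎

**Definition 2.6.** Let $D$ be a monotone bounded linear operator and let $Z\subset H$ be bounded, possibly empty. A bounded sequence $\{p_k\}_{k\ge1}$ is a *chain over $Z$* if, for every $k$,
$$\inf\big\{\langle Dp_k,z-p_k\rangle:z\in Z\cup\{p_j:j>k\}\big\}>0.$$
Its *hulls* are the sets $K_k=\overline{\operatorname{conv}}\,(Z\cup\{p_j:j\ge k\})$.

**Lemma 2.7.** *For such a chain, $Dp_k\ne0$, and there are $\sigma_k>0$ such that*
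$$\langle Dp_k,x-p_k\rangle\ge\sigma_k\|x-p_k\|,\quad\forall x\in K_k.\tag{2.2}$$
*Consequently $\mathrm{VI}(K_k,D)=\{p_k\}$. Moreover, $\bigcap_kK_k$ is the closed convex hull of $Z$ and the weak cluster points of $\{p_k\}$.*

*Proof.* Clearly $Dp_k\neq0$. The inequality in (2.2) defines a closed convex set. By boundedness, this set contains the generators of $K_k$ when $\sigma_k$ is small. This proves (2.2), and hence $p_k\in\mathrm{VI}(K_k,D)$. Any $x\in\mathrm{VI}(K_k,D)$ satisfies $0\ge\langle Dx,x-p_k\rangle\ge\langle Dp_k,x-p_k\rangle$, so $x=p_k$.

Every $K_k$ contains $Z$ and the weak cluster points. Conversely, an open half-space containing these points contains $p_j$ for all large $j$, so its closure contains some $K_k$. The last assertion follows by separation. ∎

## 3. Main results

In this section $A$ is a bounded linear operator with $\bar\gamma(A)\ge1$, and $D=A-I$. Up to Corollary 3.4, we also assume that $A$ is self-adjoint, write $|x|_D^2=\langle Dx,x\rangle$, and fix the following parameters:

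- $F,\mu,\tau$ are as in Lemma 2.2;
- $V:H\to H$ is $l$-Lipschitz, $\gamma\ge0$ and $\beta:=\tau-\gamma l>0$;
- $0<s_t<\min\{\frac12,\|A\|^{-1}\}$ for $t\in(0,1)$, and $s_t\to0$ as $t\to0$.

The mapping $\Phi=\mu F-\gamma V$ is Lipschitz and $\beta$-strongly monotone, because $I-\Phi$ is $(1-\beta)$-Lipschitz.

By *constraint data* we mean the set $C$ together with the following objects from [9]:

- a convex function $f:H\to\mathbb R$ with $L$-Lipschitz gradient, which defines $\lambda_t$ and $T_t$ by Lemma 2.1(iv) with $s=s_t$;
- $G=P_C(I-\nu_1F_1)P_C(I-\nu_2F_2)$, where $F_j:C\to H$ is $\zeta_j$-inverse-strongly monotone and $0<\nu_j<2\zeta_j$;
- $U_{i,t}=J_{R_i,\lambda_{i,t}}(I-\lambda_{i,t}B_i)$ for $1\le i\le N$, where $R_i$ is maximal monotone with domain $C$, $B_i:C\to H$ is $\eta_i$-inverse-strongly monotone, and $\lambda_{i,t}\in[a_i,b_i]\subset(0,2\eta_i)$ depends arbitrarily on $t$.

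We put $W_t=T_tU_{N,t}\cdots U_{1,t}G$ and require
$$\Omega=\operatorname{Fix}G\cap\bigcap_{i=1}^N(B_i+R_i)^{-1}0\cap\operatorname{argmin}_Cf\ne\emptyset.$$
We take $f,F,V$ to be defined on all of $H$, since $T_t$ need not map $C$ into itself.

As $0\le I-s_tA\le(1-s_t)I$, the right side of (1.1) is a contraction with constant $1-s_tt\beta$. Thus $x_t$ is well defined. The solution set $S=\mathrm{VI}(\Omega,D)$ of (1.2) consists of the minimizers of $|\cdot|_D^2$ on $\Omega$, and $S=\Omega\cap(y+\ker D)$ for every $y\in S$.

**Proposition 3.1.** *Let $o\in\Omega$, $z_t=W_tx_t$ and $g_t=Dz_t+t(\mu Fz_t-\gamma Vx_t)$, so that $x_t=P_C(z_t-s_tg_t)$. Let $t_k\to0$. Then:*

(i) *$\frac12|x_t-o|_D^2+t\beta\|x_t-o\|^2\le-\langle Do+t\Phi o,x_t-o\rangle$;*

(ii) *$\{Dx_t\}$ and $\{g_t\}$ are bounded;*

(iii) *if $x_{t_k}\rightharpoonup x$, then $x\in\Omega$;*

(iv) *if $\Omega$ is bounded and $\|x_{t_k}\|\to\infty$, then $x_{t_k}/\|x_{t_k}\|\rightharpoonup0$.*

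*Proof.* Write $s=s_t$, $\xi=x_t-o$ and $\zeta=z_t-o$. Then $\|\zeta\|\le\|\xi\|$ and
$$z_t-sg_t-o=(I-sA)\zeta+s\Delta-s(Do+t\Phi o),$$
where $\Delta=t\gamma(Vx_t-Vo)+(I-t\mu F)z_t-(I-t\mu F)o$ satisfies $\|\Delta\|\le(1-t\beta)\|\xi\|$. The operator $I-sA=(1-s)I-sD$ is self-adjoint and nonnegative, so
$$2\langle(I-sA)\zeta,\xi\rangle\le(1-s)(\|\zeta\|^2+\|\xi\|^2)-s(|\zeta|_D^2+|\xi|_D^2).$$
Inserting these facts in the projection inequality $\|\xi\|^2\le\langle z_t-sg_t-o,\xi\rangle$ gives
$$\frac{1-s}{2s}\big(\|\xi\|^2-\|\zeta\|^2\big)+\frac{|\xi|_D^2+|\zeta|_D^2}{2}+t\beta\|\xi\|^2\le-\langle Do+t\Phi o,\xi\rangle.\tag{3.1}$$
This proves (i).

The right side of (3.1) is at most $\frac14|\xi|_D^2+|o|_D^2+\frac12t\beta\|\xi\|^2+\|\Phi o\|^2/(2\beta)$. Therefore $|\xi|_D$, $|\zeta|_D$ and $t\|\xi\|^2$ are bounded, and $\|\xi\|^2-\|\zeta\|^2=O(s)$. Since $\|Dx\|^2\le\|D\|\,|x|_D^2$, we obtain (ii).

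Put $v_{-1}=x_t$, $v_0=Gx_t$, $v_i=U_{i,t}v_{i-1}$ for $1\le i\le N$, and $v_{N+1}=P_C(I-\lambda_t\nabla f)v_N$. By Lemma 2.1(iii), there is $c>0$, independent of $t$, such that
$$c\sum_{i=0}^N\|v_i-v_{i-1}\|^2\le\|\xi\|^2-\|\zeta\|^2\to0.$$
Since $v_{N+1}=z_t+s(v_N-z_t)$ lies in $C$,
$$\|x_t-v_{N+1}\|\le s\|g_t\|+\frac{s}{1-s}\|v_N-v_{N+1}\|.$$
Hence $v_i-x_t\to0$ for all $i\le N+1$.

The operators $M_0=I-G+N_C$, $M_i=B_i+R_i$ and $M_{N+1}=\nabla f+N_C$ are maximal monotone, and $\Omega$ is their common zero set. We have $x_t-Gx_t\in M_0x_t$ and
$$\lambda_{i,t}^{-1}(v_{i-1}-v_i)+B_iv_i-B_iv_{i-1}\in M_iv_i,$$
with the analogous inclusion for $M_{N+1}$. Thus each of these operators has graph points $(q_t,m_t)$ with $q_t-x_t\to0$ and $m_t\to0$. For every point $(y,y')$ of the same graph,
$$\langle y'-m_t,y-q_t\rangle\ge0.\tag{3.2}$$
Passing to the limit and using maximality proves (iii).

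For (iv), let $e$ be a weak cluster point of $x_{t_k}/\|x_{t_k}\|$. Dividing (3.2) by $\|x_{t_k}\|$ gives $\langle y',e\rangle\le0$. Hence $\langle y',y-o-\rho e\rangle\ge0$ for all $\rho\ge0$, and maximality yields $o+\rho e\in\Omega$. As $\Omega$ is bounded, $e=0$. ∎

All our counterexamples use only the minimization constraint. The *model data* of $f\in\mathcal F$ are $C=H$, $L=1$ and $F_j=B_i=R_i=0$. For them $\Omega=\Gamma(f)$, and (1.1) reads
$$z_t=x_t-\frac{\lambda_t}{1-s_t}\nabla f(x_t),\qquad\frac{\lambda_t}{1-s_t}\nabla f(x_t)=-s_tg_t.\tag{3.3}$$

**Proposition 3.2.** *Let $\{p_k\}$ be a chain with hulls $K_k$. There are $f\in\mathcal F$ with $\Gamma(f)=\bigcap_kK_k$, and $t_k\to0$, such that the net (3.3) satisfies $x_{t_k}-p_k\to0$.*

*Proof.* We choose the constants of Lemma 2.5 inductively, starting with $c_1=1$. Suppose that $c_1,\dots,c_k$ are given, and consider the net (3.3) for $f_k=E\varphi_k$.

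By Proposition 3.1(ii), $\nabla f_k(x_t)\to0$. Convexity and Lemma 2.4(i) give $\|\nabla f_k(x)\|\ge c_k^2d(x,K_k)/4$. Hence $d(x_t,K_k)\to0$, the net is eventually bounded, and $g_t-Dx_t\to0$.

Monotonicity of $\nabla f_k$ and (3.3) give $\langle g_t,x_t-p_k\rangle\le0$. Therefore
$$\limsup_{t\to0}\langle Dp_k,x_t-p_k\rangle\le\limsup_{t\to0}\langle Dx_t,x_t-p_k\rangle\le0.$$
Applying (2.2) to $P_{K_k}x_t$, we get $x_t\to p_k$. Then $g_t\to Dp_k\ne0$, so $\nabla f_k(x_t)\neq0$ and $f_k(x_t)>0$ for small $t$.

Choose such a $t_k<1/k$ with $\|x_{t_k}-p_k\|<1/k$. Then choose $0<c_{k+1}\le c_k/2$ with $(2Rc_{k+1})^2<f_k(x_{t_k})$.

Let $f=E\varphi_\infty$. By Lemmas 2.4 and 2.5, $f=f_k$ near the point $x_{t_k}$ chosen at stage $k$. This point therefore also solves (3.3) for $f$ at $t=t_k$, and that solution is unique. ∎

By Weyl's criterion, $1$ lies outside the essential spectrum of $A$ exactly when
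$$u_k\rightharpoonup0\ \text{ and }\ Du_k\to0\quad\Longrightarrow\quad u_k\to0.\tag{W}$$
This condition is automatic in finite dimension.

**Theorem 3.3.** *Let $A$ be self-adjoint with $\bar\gamma(A)\ge1$, and let $\Omega\subset H$ be nonempty, bounded, closed and convex. The net (1.1) converges strongly for all constraint data with common solution set $\Omega$ if and only if one of the following holds:*

(a) *$\Omega\cap\operatorname{Fix}A\ne\emptyset$;*

(b) *$S$ is a singleton and (W) holds.*

*In both cases the limit is the point $x^*$ of $\mathrm{VI}(S,\mu F-\gamma V)$.*

*If (a) fails, then for every sequence $\{y_k\}\subset S$ there are $f\in\mathcal F$ with $\Gamma(f)=\Omega$, and $t_k\to0$, such that the net (3.3) satisfies $x_{t_k}-y_k\to0$.*

*Proof.* **Step 1.** Assume (a). Then $S=\Omega\cap\ker D$, and Proposition 3.1(i) with $o=x^*$ reads
$$\tfrac12|x_t|_D^2+t\beta\|x_t-x^*\|^2\le-t\langle\Phi x^*,x_t-x^*\rangle.$$
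So the net is bounded and $Dx_t\to0$. By Proposition 3.1(iii), the weak limit of any sequence $x_{t_k}$ with $t_k\to0$ lies in $S$. Thus $\liminf_{t\to0}\langle\Phi x^*,x_t-x^*\rangle\ge0$, and $x_t\to x^*$.

**Step 2.** Assume (b), and let $t_k\to0$. By Proposition 3.1(ii), (iv) and (W), the sequence $\{x_{t_k}\}$ is bounded. Pass to a subsequence with $x_{t_k}\rightharpoonup x\in\Omega$. Proposition 3.1(i) gives
$$\limsup_k\tfrac12|x_{t_k}-x^*|_D^2\le-\langle Dx^*,x-x^*\rangle\le0.$$
Hence $D(x_{t_k}-x^*)\to0$ and $x\in\Omega\cap(x^*+\ker D)=\{x^*\}$. Now (W) gives $x_{t_k}\to x^*$. Since the original sequence was arbitrary, $x_t\to x^*$.

**Step 3.** Assume that (a) fails. Fix $y\in S$, so that $m:=\langle Dy,y\rangle>0$. Let $\{y_k\}$ have all its weak cluster points in $\Omega$ and satisfy
$$d(y_k,\Omega)\le1,\qquad\|D(y_k-y)\|\le\frac{m2^{-k}}{16R},\tag{3.4}$$
where $R=\operatorname{diam}\Omega+2+\|y\|$. Put $p_k=y_k-2^{-k}y$. The set $\Omega\cup\{p_k:k\ge1\}$ has diameter at most $R$, and self-adjointness gives
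$$\big|\langle Dy,p_k\rangle-(1-2^{-k})m\big|\le m2^{-k}/16.$$
Also $\langle Dy,z\rangle\ge m$ for $z\in\Omega$. Hence $\langle Dy,z-p_k\rangle\ge m2^{-k}/4$ for all $z\in\Omega\cup\{p_j:j>k\}$. Since $Dp_k=(1-2^{-k})Dy+D(y_k-y)$, these points $z$ satisfy
$$\langle Dp_k,z-p_k\rangle\ge m2^{-k}/8-m2^{-k}/16>0.$$
So $\{p_k\}$ is a chain over $\Omega$, and its hulls intersect in $\Omega$ by Lemma 2.7. Proposition 3.2 yields $f\in\mathcal F$ with $\Gamma(f)=\Omega$ and $x_{t_k}-y_k\to0$.

**Step 4.** Every sequence in $S$ meets the requirements of Step 3. This proves the last assertion, and it gives a divergent net if (a) fails and $S$ is not a singleton.

If (a) and (W) both fail, take unit vectors $u_k\rightharpoonup0$ with $Du_k\to0$. After passing to a subsequence, $y_k=y+u_k$ meets the requirements of Step 3. This sequence does not converge strongly, so neither does the resulting net. ∎

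Letting $\Omega$ vary, we obtain the exact range of [9, Theorem 3.2] among self-adjoint operators with $\bar\gamma(A)\geq1$.

**Corollary 3.4.** *Let $A$ be self-adjoint with $\bar\gamma(A)\ge1$. The net (1.1) converges strongly for all constraint data if and only if $\bar\gamma(A)>1$ or $A=I$.*

*Proof.* If $A=I$, Step 1 applies, and it does not use the boundedness of $\Omega$. If $\bar\gamma(A)>1$, the net is bounded by Proposition 3.1(ii), and the rest of Step 2 applies.

Otherwise, choose $y$ with $Dy\ne0$. If $Du=0$ for some $u\ne0$, take $\Omega=[y,y+u]$, so that $S=\Omega$. If $D$ is injective, take $\Omega=\{y\}$; unit vectors with $|u_k|_D\to0$ exist and violate (W). In both cases (a) and (b) fail. ∎

In these examples $f$ is chosen after the parameters, which leaves open the possibility of adapting the parameters to $f$ or using another algorithm. We now address this possibility. From here on, $A$ need not be self-adjoint, and we write $S(f)=\mathrm{VI}(\Gamma(f),D)$ for $f\in\mathcal F$. This set is nonempty by Lemma 2.1(i).

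**Definition 3.5.** At step $n\ge1$, a *deterministic method* chooses $q_n\in H$ and $\varepsilon_n>0$. It receives $f(q_n)$, $\nabla f(q_n)$ and the entire function $\max\{f,\varepsilon_n\}$, and then outputs a point $x_n\in H$. Its choices are arbitrary functions of $A$ and of the answers received so far.

A *randomized method* is a deterministic method depending on a random element $\omega$, such that $q_n,\varepsilon_n,x_n$ are Borel random variables for each fixed $f\in\mathcal F$.

This definition includes the explicit scheme of [9] for the model data, with adaptive parameters. It also allows (3.3) to be solved exactly in finitely many steps, for self-adjoint $A$. One first queries the unique zero of $D+t\Phi$, which is $x_t$ if it minimizes $f$. Otherwise $f(x_t)>0$, and one halves $\varepsilon_n$ until (3.3) has a solution in the open set $\{f>\varepsilon_n\}$, where $f$ is known. Proximal steps can be computed in the same way.

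We use one dimension to keep the queries away from the minimizers. Fix $y\in H$, a unit vector $w$ and $r\in(0,1)$. For irrational $h\in(0,r)$, let $I_m(h)$ be the closed dyadic interval of length $2^{-m}$ containing $h$, and put
$$\psi_h(x)=\sup_{m\ge1}2^{-m}d\big(\langle x-y,w\rangle,I_m(h)\big).$$
Then $\psi_h\in\mathcal L$ vanishes exactly on the hyperplane $H_h=\{x:\langle x-y,w\rangle=h\}$. By Lemma 2.5, applied in $\mathbb R$,
$$I_m(h)=I_m(h')\quad\Longrightarrow\quad\psi_h\sim_{2^{-m}}\psi_{h'}.\tag{3.5}$$

Call $\varphi\in\mathcal L$ *admissible* if its zero set is bounded and meets every $H_h$. In that case
$$f_{\varphi,h}=E\max\{\varphi,\psi_h\}\in\mathcal F,\qquad\Gamma(f_{\varphi,h})=\{\varphi=0\}\cap H_h.$$
Given a randomized method, let $h$ be uniform on $(0,r)$ and independent of $\omega$. Let $\mathbb P$ be the completed product measure, and let $x_n^\varphi$ denote the outputs on $f_{\varphi,h}$.

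**Proposition 3.6.** *Let $\varphi$ be admissible. The outputs $x_n^\varphi$ are $\mathbb P$-measurable. For every $n$ and $\epsilon>0$, there is $\delta>0$ such that every admissible $\varphi'\sim_\delta\varphi$ satisfies*
$$\mathbb P\big(x_i^{\varphi'}=x_i^\varphi\text{ for all }i\le n\big)\ge1-\epsilon.$$

*Proof.* Let $C_{n,m}$ be the set of $(\omega,h)$ for which the run on $f_{\varphi,h}$ satisfies
$$\min\{\varepsilon_i,f_{\varphi,h}(q_i)\}>4^{-m},\quad\forall i\le n.$$
Suppose that $(\omega,h)\in C_{n,m}$ and that $g\in\mathcal F$ satisfies $g\sim_{4^{-m}}f_{\varphi,h}$. By induction on $i$, the run on $g$ with the same $\omega$ receives the same first $n$ answers. It therefore has the same $x_1,\dots,x_n$ and $q_{n+1}$.

By (3.5) and Lemma 2.4(ii), this applies to $g=f_{\varphi,h'}$ whenever $I_m(h')=I_m(h)$. Thus $C_{n,m}$ is a finite union of measurable rectangles, on each of which $x_1,\dots,x_n$ and $q_{n+1}$ are measurable functions of $\omega$ alone.

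A given point lies in at most one hyperplane $H_h$. By Fubini's theorem, $q_{n+1}\notin H_h$ for almost every $(\omega,h)\in C_{n,m}$. For these pairs $f_{\varphi,h}(q_{n+1})>0$, so they belong to some $C_{n+1,m'}$. Induction from $n=0$ shows that the increasing union $\bigcup_mC_{n,m}$ has probability one for every $n$. This proves measurability.

Finally, choose $m$ with $\mathbb P(C_{n,m})\ge1-\epsilon$, and put $\delta=2^{-m}$. If $\varphi'\sim_\delta\varphi$, the first paragraph applies to $g=f_{\varphi',h}$. ∎

**Theorem 3.7.** *Let $\dim H\ge3$, $\bar\gamma(A)=1$ and $A\ne I$. Suppose that the outputs of a randomized method converge in probability, in norm, to the solution whenever $f\in\mathcal F$ and $S(f)$ is a singleton. Then there is $f\in\mathcal F$ on which the outputs almost surely fail to converge strongly.*

*If $\dim H<\infty$, then $f$ can be chosen so that $S(f)$ is a nondegenerate segment and, almost surely, every point of $S(f)$ is a cluster point of the outputs.*

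*Proof.* **Step 1.** We find $y\in H$, orthonormal vectors $e=Dy$ and $w$, and a sequence $\{u_k\}$ that does not converge strongly, such that
$$\|u_k\|\le1,\qquad u_k\perp e,w,Dw,\qquad|\langle Du_k,u_j\rangle|\le2^{-k}\quad(j\ge k).\tag{3.6}$$

Suppose first that $\langle Du,u\rangle=0$ for some unit vector $u$, as is always the case in finite dimension. Since $D+D^*\ge0$, we have $D^*u=-Du$. If $Du\ne0$, take $y=u/\|Du\|$. If $Du=0$, take any $y$ with $\|Dy\|=1$. In either case $e\perp u$ and $Du\in\mathbb Re$. As $\dim H\ge3$, there is a unit vector $w\perp u,e$, and then $\langle Dw,u\rangle=-\langle w,Du\rangle=0$. Let $u_k=\rho_ku$, where $\{\rho_k\}$ enumerates the rationals in $[0,1]$.

Suppose next that no such $u$ exists. Take any $y$ with $\|Dy\|=1$ and any unit vector $w\perp e$. There are unit vectors $u_k$ with $\langle Du_k,u_k\rangle\to0$. They tend weakly to zero, because $x\mapsto\langle Dx,x\rangle$ is weakly lower semicontinuous. Projecting them onto $\{e,w,Dw\}^\perp$ changes them by a strongly null sequence. A subsequence of the projected vectors satisfies (3.6), and it does not converge strongly.

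**Step 2.** Put $r=(8+20\|D\|)^{-1}$ and
$$p_k(h)=y+r(u_k-2^{-k}e)+hw,\qquad0\le h\le r.$$
For $j>k$, (3.6) gives
$$|\langle Dp_k(h),u_j-u_k\rangle|\le r2^{-k}(2+2\|D\|),\qquad\langle Dp_k(h),e\rangle\ge1-3r\|D\|.$$
Since $p_j(h)-p_k(h)=r(u_j-u_k)+r(2^{-k}-2^{-j})e$, it follows that
$$\langle Dp_k(h),p_j(h)-p_k(h)\rangle\ge r2^{-k}\big(\tfrac12-r(2+5\|D\|)\big)=r2^{-k-2}.$$
So $\{p_k(h)\}$ is a chain over the empty set. Denote its hulls by $K_k(h)$, and put $\widehat K_k=K_k(0)+[0,r]w$. These sets are closed, convex, bounded and decreasing, and $\widehat K_k\cap H_h=K_k(h)$.

**Step 3.** Apply Lemma 2.5 to $\{\widehat K_k\}$, choosing the constants inductively from $c_1=1$. All the functions $\varphi_k$ and $\varphi_\infty$ are admissible, and $S(f_{\varphi_k,h})=\{p_k(h)\}$ by Lemma 2.7.

Given $c_1,\dots,c_k$, the hypothesis and dominated convergence provide $n_k>n_{k-1}$, where $n_0=0$, such that
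$$\mathbb P\big(\|x_{n_k}^{\varphi_k}-p_k(h)\|>2^{-k}\big)\le2^{-k}.$$
Let $\delta_k$ be given by Proposition 3.6 for $\varphi_k$, $n_k$ and $\epsilon=2^{-k}$. Put $c_{k+1}=\min\{c_k/2,\delta_k/(2R)\}$.

Then $\varphi_\infty\sim_{\delta_k}\varphi_k$ for every $k$, so
$$\mathbb P\big(\|x_{n_k}^{\varphi_\infty}-p_k(h)\|>2^{-k}\big)\le2^{1-k}.$$
By the Borel–Cantelli lemma and Fubini's theorem, there is a fixed $h$ such that the outputs on $f=f_{\varphi_\infty,h}$ satisfy $x_{n_k}-p_k(h)\to0$ almost surely. Since $\{p_k(h)\}$ does not converge strongly, the first assertion follows.

In the first case of Step 1, the cluster points of $\{p_k(h)\}$ form the segment $y+hw+[0,r]u$. By Lemma 2.7, this segment is $\Gamma(f)$. On it $\langle Dx,u\rangle=0$, so it is also $S(f)$. ∎

Theorem 3.7 does not exclude a method that succeeds on each instance with a fixed positive probability. The next theorem does so when $1$ is an eigenvalue of $A$.

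**Theorem 3.8.** *Let $\dim H\ge3$, $\bar\gamma(A)=1$ and $A\ne I$, and suppose that $1$ is an eigenvalue of $A$. For every randomized method and every $\vartheta\in(0,1)$, there is $f\in\mathcal F$ such that, with probability greater than $1-\vartheta$, the outputs do not converge even weakly to a point of $S(f)$.*

*Proof.* **Step 1.** We describe the instances. Take a unit vector $u\in\ker D$, and choose $y,e,w,r$ as in the preceding proof. On the box
$$Q=\{y+\rho u+\alpha e+hw:\ \rho\in[0,1],\ \alpha,h\in[0,r]\}$$
we have $\langle Dx,u\rangle=0$ and $\langle Dx,e\rangle\ge1-2r\|D\|>0$.

A *profile* is a continuous convex function $b:[0,1]\to[0,r)$. Let $Q_b$ be the part of $Q$ where $\alpha\ge b(\rho)$. Let $\mathcal G$ consist of those $\varphi\in\mathcal L$ that satisfy $\varphi\ge d(\cdot,Q)$ and have zero set $Q_b$ for some profile $b=b_\varphi$. These functions are admissible, and $S(f_{\varphi,h})$ consists of the points of $Q_{b_\varphi}\cap H_h$ with least $\alpha$.

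Put $\rho_n^\varphi=\langle x_n^\varphi-y,u\rangle$. Weak convergence to a solution implies the event
$$Y_\varphi=\{\rho_n^\varphi\text{ converges to a minimizer of }b_\varphi\}.$$
By Fubini's theorem, it suffices to find $\varphi\in\mathcal G$ with $\mathbb P(Y_\varphi)<\vartheta$. Suppose, to the contrary, that $\mathbb P(Y_\varphi)\ge\vartheta$ for all $\varphi\in\mathcal G$.

**Step 2.** Call $\varphi'\in\mathcal G$ a *$\delta$-refinement* of $\varphi\in\mathcal G$ if
$$\varphi\le\varphi'\le\max\{\varphi,\delta\},\qquad b_\varphi\le b_{\varphi'}\le b_\varphi+\delta.$$
In particular, $\varphi'\sim_\delta\varphi$. We need two facts.

(R1) For every profile $b\ge b_\varphi$ and every $\epsilon>0$, some $\varphi'\in\mathcal G$ with profile $b$ satisfies $\varphi\le\varphi'\le\max\{\varphi,\epsilon\}$. Indeed, take $\varphi'=\max\{\varphi,c\,d(\cdot,Q_b)\}$ with $c\le\frac12$ small, and use
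$$c\,d(\cdot,Q_b)\le\max\{d(\cdot,Q),\,2c\operatorname{diam}Q\}.$$

(R2) Suppose that $\varphi_k$ is an $\epsilon_k$-refinement of $\varphi_{k-1}$ for $k\ge1$, and that $\sum_k\epsilon_k<r-\max b_{\varphi_0}$. Then the profiles converge uniformly to a profile. Hence $\sup_k\varphi_k$ belongs to $\mathcal G$, and it is a $\big(\sum_{j>k}\epsilon_j\big)$-refinement of each $\varphi_k$.

**Step 3.** Below, all intervals are closed and nondegenerate. We prove the following statement by induction on $m\ge0$.

$(\mathrm P_m)$ *If $\varphi\in\mathcal G$, $J\subset\operatorname{argmin}b_\varphi$ is an interval and $\delta>0$, then some $\delta$-refinement $\varphi'$ of $\varphi$ satisfies*
$$\mathbb P\big(\{\rho_n^{\varphi'}\}\text{ has a cluster point in }J\big)\ge m\vartheta-\delta.$$

The case $m=0$ is trivial. Assume $(\mathrm P_m)$, and let $\varphi,J,\delta$ be given. We may suppose that $\delta<r-\max b_\varphi$. Choose an interval $J_0\subset\operatorname{int}J$ and pairwise disjoint intervals $J_1,\dots,J_\ell\subset J_0$, where $\ell>1/\delta$.

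By (R1), there is a $\delta/2$-refinement $\varphi_0$ of $\varphi$ with profile $b_0=b_\varphi+\frac\delta2d(\cdot,J_0)$. Choose $\delta_0\in(0,\delta/2)$ so small that every profile between $b_0$ and $b_0+\delta_0$ has all its minimizers in $J$.

Suppose that $\varphi_{k-1}$ and $\delta_{k-1}$ have been chosen, and that the profile $b_{k-1}$ of $\varphi_{k-1}$ is minimal throughout $J_0$. Let $i\in\{1,\dots,\ell\}$ be congruent to $k$ modulo $\ell$. Apply $(\mathrm P_m)$ to $\varphi_{k-1}$, an interval inside $\operatorname{int}J_i$, and the tolerance $\delta_{k-1}/2$. For the resulting refinement $\chi_k$, there is $n_k$ such that $\chi=\chi_k$ satisfies
$$\mathbb P\big(\rho_n^{\chi}\in J_i\text{ for some }n\in[k,n_k]\big)>m\vartheta-\delta_{k-1}.\tag{3.7}$$
By Proposition 3.6, there is $\delta_k\in(0,\delta_{k-1}/2]$ such that (3.7) holds for every admissible $\chi\sim_{\delta_k}\chi_k$.

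Using (R1), choose $\varphi_k$ with $\chi_k\le\varphi_k\le\max\{\chi_k,\delta_k\}$ and with profile
$$b_k=\max\big\{b_{\chi_k},\ \min b_{k-1}+\delta_{k-1}/2\big\}.$$
Then $b_k$ is again minimal throughout $J_0$, and $\varphi_k$ is a $\delta_{k-1}/2$-refinement of $\varphi_{k-1}$. All the profiles used stay below $b_\varphi+\delta<r$.

By (R2), $\varphi'=\sup_k\varphi_k$ is a $\delta_k$-refinement of $\varphi_k$ for every $k\ge0$. In particular, it is a $\delta$-refinement of $\varphi$, the minimizers of its profile lie in $J$, and (3.7) holds with $\chi=\varphi'$ for every $k\ge1$.

Let $X_i$ be the event that $\{\rho_n^{\varphi'}\}$ has a cluster point in $J_i$. By (3.7) and the reverse Fatou lemma, $\mathbb P(X_i)\ge m\vartheta$ for each $i$. The events $X_i\cap Y_{\varphi'}$ are pairwise disjoint, so one of them has probability at most $1/\ell<\delta$. For that $i$,
$$\mathbb P(X_i\cup Y_{\varphi'})\ge(m+1)\vartheta-\delta.$$
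On this union there is a cluster point in $J$. This proves $(\mathrm P_{m+1})$.

**Step 4.** Apply $(\mathrm P_m)$ to $\varphi=d(\cdot,Q)$, $J=[0,1]$ and $\delta=1$, with $m>2/\vartheta$. We obtain a probability greater than one, which is a contradiction. ∎

We now show that the hypotheses of Theorem 3.7 are exact.

**Theorem 3.9.** *Let $A$ be a bounded linear operator with $\bar\gamma(A)\ge1$. The following are equivalent:*

(i) *$\bar\gamma(A)>1$, or $A=I$, or $\dim H\le2$;*

(ii) *some deterministic method, using only values of $\nabla f$, converges strongly to a point of $S(f)$ for every $f\in\mathcal F$;*

(iii) *some randomized method almost surely converges strongly to a point of $S(f)$ for every $f\in\mathcal F$.*

*Proof.* Clearly (ii) implies (iii), and (iii) implies (i) by Theorem 3.7.

Assume (i). If $\bar\gamma(A)>1$, use Lemma 2.2 with $T=I-\nabla f$ and $F=D$. If $A=I$, use it with $F=I$. These two cases cover dimension one, so let $\dim H=2$, and write $\Gamma=\Gamma(f)$.

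**Step 1.** We define the method. Query a fixed dense sequence $\{q_i\}$, and form the sets
$$O_n=\{x:\langle\nabla f(q_i),x-q_i\rangle\le0\text{ for all }i\le n\},\qquad L_n=\operatorname{conv}\{q_i:i\le n,\ \nabla f(q_i)=0\}.$$
Then $L_n\subset\Gamma\subset O_n$. Put $d_n=\sup_{x\in O_n}d(x,L_n)$, with $d(x,\emptyset)=\infty$. Let $w_n\in[0,\infty]$ be the least width of a strip containing $O_n$, and set
$$e_n=\min\{1,d_n,w_n\},\qquad t_n=\sqrt{e_n}+1/n.$$
The output $x_n$ is the point of $\mathrm{VI}(O_n,D+t_nI)$.

**Step 2.** We show that $e_n\to0$ and that all cluster points lie in $S(f)$.

If $x\in\bigcap_nO_n$, then $\langle\nabla f(q),x-q\rangle\le0$ for all $q$. Taking $q=x-\epsilon\nabla f(x)$ and letting $\epsilon\downarrow0$ gives $x\in\Gamma$. So, for each $\epsilon>0$, the compact set $\{x:d(x,\Gamma)=\epsilon\}$ is eventually disjoint from $O_n$. By convexity, $O_n\to\Gamma$ in the Hausdorff distance.

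If $\Gamma$ has interior points, then $\bigcup_nL_n$ is dense in $\Gamma$. Hence $d_n\to0$, while $w_n$ stays bounded away from zero. If $\Gamma$ has no interior point, it lies on a line and $w_n\to0$. In both cases $e_n\to0$ and $t_n\to0$. The outputs are bounded, and passing to the limit in their defining inequalities shows that their cluster points lie in $S(f)$.

**Step 3.** If $S(f)$ is a singleton, the proof is complete. Otherwise, let $x^*$ be its point of least norm. We claim that, for some $M$ and all large $n$,
$$\langle Dx^*,x^*-x_n\rangle\le Me_n.\tag{3.8}$$
When $e_n=d_n$, the left side is at most $\|Dx^*\|\,d(x_n,\Gamma)\le\|Dx^*\|e_n$.

For large $n$, the only other possibility is that $\Gamma$ is a segment $[a,b]$ and $e_n=w_n$. Then $S(f)$ is a nondegenerate subsegment. At its relative interior points $Dx\perp b-a$, and by continuity $Dx^*\perp b-a$.

The triangle with vertices $a,b,x_n$ lies in $O_n$, whose area is at most $w_n\operatorname{diam}O_n$. So the distance from $x_n$ to the line through $a$ and $b$ is at most $2w_n\operatorname{diam}O_n/\|b-a\|$. This proves (3.8).

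Finally, the definition of $x_n$ and the monotonicity of $D$ give
$$t_n\langle x_n,x_n-x^*\rangle\le\langle Dx_n,x^*-x_n\rangle\le\langle Dx^*,x^*-x_n\rangle\le Me_n.$$
Since $e_n/t_n\to0$, every cluster point $x$ satisfies $\|x\|^2\le\langle x,x^*\rangle$, and hence $\|x\|\le\|x^*\|$. As $x\in S(f)$, we get $x=x^*$. Thus $x_n\to x^*$. ∎

The choices $A=\operatorname{diag}(2,1,1)$ in Theorem 3.8 and $A=\operatorname{diag}(2,1)$ in Theorem 3.9 give the following statement about convex bilevel optimization.

**Corollary 3.10.** *Consider the problem of minimizing the square $\xi_1^2$ of the first coordinate over $\Gamma(f)$, for $f\in\mathcal F$ on $\mathbb R^d$. For $d=2$, a deterministic method using only gradients converges to a solution for every $f$. For $d=3$, every randomized method has instances on which its probability of converging to a solution is arbitrarily small.*

Thus, in dimension three, the conclusion $d(x_n,S)\to0$ of [12, 14] cannot be strengthened to convergence of the iterates on all of $\mathcal F$ by any method in the sense of Definition 3.5.

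## References

[1] H. Attouch, M.-O. Czarnecki, Asymptotic behavior of coupled dynamical systems with multiscale aspects, *J. Differential Equations* 248 (2010), 1315–1344.

[2] H. H. Bauschke, P. L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd ed., Springer, 2017.

[3] J. Ben-Artzi, M. J. Colbrook, A. C. Hansen, O. Nevanlinna, M. Seidel, Computing spectra: on the solvability complexity index hierarchy and towers of algorithms, arXiv:1508.03280.

[4] J. Bolte, E. Pauwels, Curiosities and counterexamples in smooth convex optimization, *Math. Program.* 195 (2022), 553–603.

[5] A. Cabot, Proximal point algorithm controlled by a slowly vanishing term: applications to hierarchical minimization, *SIAM J. Optim.* 15 (2005), 555–572.

[6] L.-C. Ceng, S.-M. Guu, J.-C. Yao, A general composite iterative algorithm for nonexpansive mappings in Hilbert spaces, *Comput. Math. Appl.* 61 (2011), 2447–2455.

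[7] E. M. Gold, Language identification in the limit, *Information and Control* 10 (1967), 447–474.

[8] J. S. Jung, A general composite iterative method for strictly pseudocontractive mappings in Hilbert spaces, *Fixed Point Theory Appl.* 2014, Article 173.

[9] Z.-R. Kong, L.-C. Ceng, Y.-C. Liou, C.-F. Wen, Hybrid steepest-descent methods for systems of variational inequalities with constraints of variational inclusions and convex minimization problems, *J. Nonlinear Sci. Appl.* 10 (2017).

[10] A. Moudafi, P.-E. Maingé, Towards viscosity approximations of hierarchical fixed-point problems, *Fixed Point Theory Appl.* 2006, Article 95453.

[11] A. S. Nemirovsky, D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, 1983.

[12] N. Ogura, I. Yamada, Nonstrictly convex minimization over the bounded fixed point set of a nonexpansive mapping, *Numer. Funct. Anal. Optim.* 24 (2003), 129–135.

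[13] L. Pitt, Probabilistic inductive inference, *J. ACM* 36 (1989), 383–433.

[14] M. Solodov, An explicit descent method for bilevel convex optimization, *J. Convex Anal.* 14 (2007), 227–237.

[15] H.-K. Xu, Viscosity method for hierarchical fixed point approach to variational inequalities, *Taiwanese J. Math.* 14 (2010), 463–478.

[16] I. Yamada, The hybrid steepest descent method for the variational inequality problem over the intersection of fixed point sets of nonexpansive mappings, in: *Inherently Parallel Algorithms in Feasibility and Optimization and Their Applications*, North-Holland, 2001, 473–504.

[17] H. Zhang, L. Chen, J. Xu, J. Zhang, Functionally constrained algorithm solves convex simple bilevel problems, *Advances in Neural Information Processing Systems* 37 (2024).
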